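\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\GLS}{GL\text{-}S}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Single Field General Lotto Games with Scouts:\\ Trading Information for Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brethouwer, van Ginkel and Lindelauf that determines the value and a pair of optimal strategies of the General Lotto game with Scouts on a single field. In this game Blue sees Red's allocation with probability $u$ before choosing his own. The proof removes the scouts from the game: against any fixed strategy of Red that has mean $R$ and never exceeds $m$, Blue does at least as well if he gives up his scouts in return for $u(m-R)$ extra resources. What remains is settled by Markov's inequality and the classical one-line estimate for the uniform distribution.
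\end{abstract}

\section{Introduction}
General Lotto games descend from the Colonel Blotto game of Borel \cite{borel}. Two players each send a random amount of resources to a field, subject to a bound on its mean, and the larger amount wins. Brethouwer, van Ginkel and Lindelauf \cite{BGL} added scouts to this game. With probability $u$ one player, Blue, is shown the amount sent by the other, Red, and may then match it. Their main result \cite[Theorem 2]{BGL} solves the game on a single field. It has three regimes, according to the position of the ratio of the budgets relative to $u$ and $1$.

The proof in \cite{BGL} treats the regimes separately and establishes two bounds in each. Most of the work goes into the bounds against an arbitrary strategy of Blue, because his allocation can depend on Red's and his budget is shared between the cases in which he is and is not informed. In this paper we show that this difficulty can be removed once, before any particular distribution is considered.

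\subsubsection*{Relevant literature}
The game without scouts goes back to Bell and Cover \cite{BC} and Myerson \cite{myerson} for equal budgets. For unequal budgets it was solved by Sahuguet and Persico \cite{SP} and Hart \cite{hart}. The estimate for the uniform distribution in Lemma~\ref{lem:uniform} is the standard tool of this literature, and \cite{BGL} uses it as well. Paarporn and Marden \cite{PM} survey the area.

D\'iaz-Garc\'ia, Paarporn and Marden \cite{DPM} study a different kind of observation, in which one player learns whether the opposing allocation exceeds a threshold. The closest work to ours is \cite{BGL} itself, which contains the only earlier proof of the theorem that we know of. The model, the strategies and the value are all due to its authors.

\subsubsection*{Main contributions and results}
Our contribution is a reduction to play without scouts (Lemma~\ref{lem:trade}). Suppose that Red's allocation has mean $R$ and is at most $m$. Instead of matching Red, Blue could send $m$. This also wins, and it requires no information. The additional cost is at most the gap between $m$ and Red's allocation, and is only incurred when the scouts would have reported, so its mean is at most $u(m-R)$.

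Red therefore only has to defend against an uninformed opponent with a larger budget. Two of the three regimes then follow from one computation, and the third from Markov's inequality. We obtain the full single field theorem, for all positive budgets and all $u\in[0,1]$, without quoting any result on Lotto games.

\subsubsection*{Overview of the paper}
Section~\ref{sec:model} recalls the game. Section~\ref{sec:single} proves the reduction and deduces the theorem. Section~\ref{sec:interpretation} explains the form of the value, and Section~\ref{sec:discussion} compares the two proofs.

\section{Model, notation and assumptions}\label{sec:model}
Blue and Red have budgets $B>0$ and $R>0$. Allocations are non-negative, and ties go to Blue. We write $\U_s[0,m]$ for the distribution that is uniform on $[0,m]$ with probability $s$ and equal to $0$ otherwise, and $\U[0,m]$ when $s=1$.

\subsection{General Lotto}
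Without scouts, the two allocations are independent random variables whose means are bounded by the budgets. We need one classical fact about this situation.

\begin{lemma}\label{lem:uniform}
Let $m>0$ and $s\in[0,1]$. If $W\sim\U_s[0,m]$ and $Y\geq0$ is independent of $W$ with finite mean, then
\[
\p(W>Y)\geq s\left(1-\frac{\E Y}{m}\right).
\]
\end{lemma}
\begin{proof}
For $y\geq0$ we have $\p(W>y)=s\max\{1-y/m,0\}\geq s(1-y/m)$. Average over $y=Y$.
\end{proof}

\subsection{General Lotto with Scouts}
The game $\GLS(B,R,u)$ of \cite{BGL} has a detection probability $u\in[0,1]$ as a further parameter. Red chooses the distribution of a random variable $X\geq0$ with $\E X\leq R$. Blue chooses a pair $\sigma_B=(t,Z)$, where $t:[0,\infty)\to[0,1]$ is measurable and $Z\geq0$ is drawn independently of $X$.

With probability $u$, independently of $X$ and $Z$, Blue sees $X$. He then \emph{calls}, that is, allocates $X$, with probability $t(X)$, and otherwise gives up the field. If he does not see $X$, he allocates $Z$. His strategy must satisfy
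\begin{equation}\label{eq:budget}
u\,\E\big(t(X)X\big)+(1-u)\,\E Z\leq B
\end{equation}
for every strategy $X$ of Red. His payoff is
\begin{equation}\label{eq:payoff}
P(\sigma_B,X)=u\,\E\,t(X)+(1-u)\,\p(Z\geq X),
\end{equation}
and Red's payoff is $1-P(\sigma_B,X)$. When $u=1$, the terms involving $Z$ are absent. If a strategy of Blue guarantees him at least $V$ and a strategy of Red guarantees her at least $1-V$, then both are \emph{optimal} and $V$ is the \emph{value}.

\section{General Lotto with Scouts: Single Field}\label{sec:single}
We first remove the scouts. We then apply the result for $u\leq B/R$ and for $B/R\leq u$, and collect the conclusions in Theorem~\ref{thm:main}.

\subsection{Removing the scouts}
\begin{lemma}\label{lem:trade}
Let $X$ be a strategy of Red with $\E X=R$ and $X\leq m$. For every strategy $\sigma_B=(t,Z)$ of Blue there is a random variable $Y\geq0$, independent of $X$, such that
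\[
P(\sigma_B,X)\leq\p(Y\geq X)\qquad\text{and}\qquad \E Y\leq B+u(m-R).
\]
\end{lemma}
\begin{proof}
Independently of $X$, let $Y$ be $m$ with probability $u\,\E\,t(X)$, a copy of $Z$ with probability $1-u$, and $0$ otherwise. The allocation $m$ always wins, so \eqref{eq:payoff} gives the first inequality. Since $t\leq1$ and $X\leq m$, we have $t(X)\,m\leq t(X)X+(m-X)$. With \eqref{eq:budget} this gives
\[
\E Y=u\,\E\big(t(X)\,m\big)+(1-u)\,\E Z\leq B+u\,\E(m-X)=B+u(m-R).\qedhere
\]
\end{proof}

\subsection{Case 1: \texorpdfstring{$u\leq B/R$}{u <= B/R}}
Assume that $u<1$. Calling every time costs Blue at most $uR$, which leaves him a mean of $C\geq0$ for when he sees nothing. Precisely, put
\[
C=\frac{B-uR}{1-u},\qquad m=2\max\{C,R\},\qquad p=\frac{2C}{m},\qquad q=\frac{2R}{m}.
\]
Then $p,q\in[0,1]$, and at least one of them equals $1$. Consider the strategies
\[
X^*\sim\U_q[0,m],\qquad t^*=1,\qquad Z^*\sim\U_p[0,m].
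\]

\begin{lemma}\label{lem:case1}
If $u\leq B/R$ and $u<1$, these strategies are optimal, and $V=u+(1-u)\,p\,(1-q/2)$.
\end{lemma}
\begin{proof}
Both are feasible, because $\E X^*=R$, $\E Z^*=C$ and $uR+(1-u)C=B$.

Against $X^*$, Lemma~\ref{lem:trade} replaces any $\sigma_B$ by an independent $Y$ with $\E Y\leq B+u(m-R)=um+(1-u)C$. By Lemma~\ref{lem:uniform}, Red receives
\[
1-P(\sigma_B,X^*)\geq\p(X^*>Y)\geq q\,(1-u)\left(1-\frac Cm\right)=(1-u)\,q\left(1-\frac p2\right).
\]
Against any $X$, again by Lemma~\ref{lem:uniform}, Blue receives
\[
P\big((t^*,Z^*),X\big)\geq u+(1-u)\,p\left(1-\frac Rm\right)=u+(1-u)\,p\left(1-\frac q2\right).
\]
The two guarantees add up to $u+(1-u)(p+q-pq)$. This is $1$, since $p=1$ or $q=1$.
\end{proof}

\subsection{Case 2: \texorpdfstring{$B/R\leq u$}{B/R <= u}}
\begin{lemma}\label{lem:case2}
If $B/R\leq u$, the strategies $X^*=R$, $t^*=B/(uR)$, $Z^*=0$ are optimal, and $V=B/R$.
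\end{lemma}
\begin{proof}
Against $X^*$, Lemma~\ref{lem:trade} with $m=R$ and Markov's inequality give $P(\sigma_B,X^*)\leq\p(Y\geq R)\leq B/R$. Against any $X$, Blue spends $ut^*\E X\leq B$ and receives at least $ut^*=B/R$.
\end{proof}

\subsection{Solution of \texorpdfstring{$\GLS$}{GL-S}}
\begin{theorem}[Brethouwer, van Ginkel and Lindelauf {\cite[Theorem 2]{BGL}}]\label{thm:main}
Let $B,R>0$ and $u\in[0,1]$. The following table gives optimal strategies and the value of $\GLS(B,R,u)$. In the last two rows $u<1$ and $C=(B-uR)/(1-u)$.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c||c|c|c||c}
 & X^* & t^* & Z^* & V\\ \hline\hline
B/R\leq u & R & \dfrac{B}{uR} & 0 & \dfrac BR\\ \hline
u\leq B/R\leq1 & \U[0,2R] & 1 & \U_{C/R}[0,2R] & \dfrac{u+B/R}{2}\\ \hline
1\leq B/R & \U_{R/C}[0,2C] & 1 & \U[0,2C] & 1-\dfrac{(1-u)^2}{2(B/R-u)}
\end{array}
\]
If $u=1$ and $B\geq R$, then $V=1$, and $t^*=1$ and every strategy of Red are optimal.
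\end{theorem}
\begin{proof}
The first row is Lemma~\ref{lem:case2}. The other two are Lemma~\ref{lem:case1}, where $C/R=(B/R-u)/(1-u)$. If $B\leq R$, then $m=2R$, $q=1$ and $p=C/R$, so $V=u+(1-u)C/(2R)$. If $B\geq R$, then $m=2C$, $p=1$ and $q=R/C$, so $V=1-(1-u)R/(2C)$. These are the listed values. Finally, if $u=1$ and $B\geq R$, Blue can afford to call every time and always wins.
\end{proof}

\begin{remark}[Comparison with the original statement]
The quantities $C/R$, $R/C$ and $C$ are called $p(u)$, $q(u)$ and $C(u)$ in \cite{BGL}. They are undefined at $u=1$, which is why the case $u=1$, $B\geq R$ is stated separately.
\end{remark}

\begin{remark}[Comparison with the game without scouts]
For $u=0$ we have $C=B$, and we recover the value and the optimal strategies of \cite{SP,hart}. Lemma~\ref{lem:uniform} is already the usual route to that special case, so Lemma~\ref{lem:trade} is the only tool that the scouts add.
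\end{remark}

\section{Interpretation}\label{sec:interpretation}
Lemma~\ref{lem:trade} bounds the worth of the scouts by the distance from Red's mean to her largest allocation. This accounts for the form of the value when Red has the larger budget.

If Red always allocates $R$, the distance is zero and the scouts are worth nothing. Hence $u$ does not appear in the value in the first row of the table.

If Red plays $\U[0,2R]$, the distance is $R$. An uninformed Blue with budget $B$ wins with probability at most $B/(2R)$ against this strategy, and the value in the second row is the same expression with $B$ replaced by $B+uR$. In this regime the scouts are thus worth exactly $uR$ resources against Red's optimal strategy. In particular, the term $u(m-R)$ in Lemma~\ref{lem:trade} cannot be lowered in general.

\section{Discussion}\label{sec:discussion}
Our verification of Blue's guarantees is essentially that of \cite{BGL}, with two regimes merged. The difference lies in Red's guarantees. In each regime with $u\leq B/R$, the proof in \cite{BGL} inserts Red's distribution into the payoff, eliminates $\E Z$ through the budget constraint, maximises the resulting functional over $t$, and evaluates the maximum. The remaining regime has an argument of its own.

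Lemma~\ref{lem:trade} takes the place of all three arguments. The bound $t\leq1$, which also drives the maximisation in \cite{BGL}, is used a single time and for every bounded strategy of Red with mean $R$. After that the function $t$ has disappeared, and only two independent allocations remain to be compared.

We have considered only the single field game. The multistage bounds of \cite{BGL}, which take Theorem~\ref{thm:main} as their starting point, are outside the scope of this paper.

\end{document}
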